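\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A Coupling Proof of the Convergence Rate for Factor Copula Density Estimation using Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density of a one-factor copula can be estimated by kernel smoothing once the latent factor is replaced by a proxy. Ghanbari, Krupskiy, Tafakori and Wang state the rate $n^{-r}+\sqrt{\ln n/d}$ for this estimator, where $n^{-r}$ is the bivariate smoothing rate and $d$ is the number of variables. The difficulty is that the proxy error may be much larger than the bandwidth. This paper gives a short proof of the same rate, for every smoothness order and with no growth condition on $d$, by coupling the proxy sample with an exact sample from the linking copula. The original hypotheses need repair: one of them cannot be satisfied, and once it is corrected the others do not imply the rate. We therefore prove a corrected statement, and give counterexamples that explain the main changes.
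\end{abstract}

\section{Introduction}

Factor copula models \citep{KJ13} describe the dependence among many variables through bivariate copulas that link each variable to a latent factor. When the number of variables $d$ is large, the factor can be approximated by a proxy. \cite{KJ22} used averages of normal scores for this purpose, and \cite{FJ24} developed proxies for models with several factors.

Non-parametric estimation from such approximations has been studied in several settings. \cite{R91} and \cite{D97} smoothed item responses against ranked test scores. \cite{NC16} analyzed kernel estimators of vine copulas built from pseudo-observations. \cite{CD26} estimated the latent density of a linear factor model by expanding the kernel around the true scores. For binomial mixtures, \cite{LBK25} reduced the dependence on the bandwidth by using the smoothness of the target density in place of that of the kernel; our Proposition~\ref{prop} follows the same principle.

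\cite{G25}, referred to below as GKTW, combined the proxy with a kernel estimator of each linking copula. Their Theorem~2.1 gives the rate $n^{-r}+\sqrt{\ln n/d}$ for the joint density of $K$ variables, and we know of no other proof of it. The argument consists of a bias and variance calculation, two Taylor expansions of the kernel, and dominated convergence. The expansions treat the derivative of the scaled kernel as bounded, although it grows as the bandwidth $b$ shrinks, and dominated convergence does not preserve a rate.

Our proof rests on one observation. Moving every data point by $\delta$ can change a kernel estimator by $\delta/b$ in $L^1$, whereas replacing a fraction $\delta$ of the points changes it by only $O(\delta)$. Because the proxy and the factor are both uniform, the proxy error can be realized as an error of the second kind. The tools are classical: maximal coupling \citep{L92}, and the averaging of scores behind the Fisher information inequality of \cite{S59}.

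We obtain the full rate for the estimator treated in the proof of GKTW, but not under their hypotheses verbatim. As printed, those hypotheses are never satisfied, so the printed theorem holds only vacuously. We weaken the condition responsible, strengthen two others, and add two regularity conditions. For three of these last four changes, we show that the conclusion fails without the change.

Section~\ref{sec2} defines the estimator and states the results, and Section~\ref{sec3} discusses their scope. The whole proof is in Appendix~\ref{proofs}. Appendices~\ref{check} and~\ref{counter} concern the hypotheses and are not used in it.

\section{Methodology}\label{sec2}

\subsection{One-factor copula models}

Let $X_1,\ldots,X_d$ have continuous CDFs $F_j$. The variables $U_j=F_j(X_j)$ are conditionally independent given a latent $V\sim U(0,1)$. The density $c_j$ of $(U_j,V)$ is $p\ge2$ times continuously differentiable on $(0,1)^2$, and $r=p/(2p+2)$. The target is
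\[
c_{1:K}(u_1,\ldots,u_K)=\int_0^1\prod_{j=1}^K c_j(u_j,v)\dd v
\]
at a fixed point with coordinates in $I=(u_{\min},u_{\max})$, where $0<u_{\min}<u_{\max}<1$. We observe $n$ independent rows, marked by a superscript $(i)$. The integer $K$ and the first $K$ links are fixed, while $d>K$ and the other links may depend on $n$.

Write $\Phi$ and $\phi$ for the standard normal CDF and density, and put $Z_j=\Phi^{-1}(U_j)$, $W=\Phi^{-1}(V)$ and $S=Z_1+\cdots+Z_d$. As in equation~(3) and the Appendix of GKTW, the proxy is
\begin{equation}\label{proxy}
\hat V^{(i)}=\frac1n\#\{k:S^{(k)}\le S^{(i)}\},\qquad \hat W^{(i)}=\Phi^{-1}(\hat V^{(i)}).
\end{equation}
Its population version is $V^*=G(S)$, where $G$ is the CDF of $S$. Note that $V^*$ is exactly uniform.

\subsection{The non-parametric estimator}

Let $\kappa_n(s)=L(t_1)L(t_2)/|\det B_n|$ with $t=B_n^{-1}s\in\mathbb R^2$, where:
\begin{itemize}
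\item C1: the kernel $L$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$;
\item C2: the matrices $B_n/b$ and their inverses are bounded, with $b=n^{-1/(2p+2)}$.
\end{itemize}
Thus $1/(b\sqrt n)=n^{-r}$. The proof in GKTW takes $p=2$ and $B_n$ a multiple of the identity.

Given estimators $\hat F_j$ of the margins, let $\hat U_j^{(i)}=\hat F_j(X_j^{(i)})$ and $\hat Z_j^{(i)}=\Phi^{-1}(\hat U_j^{(i)})$. The estimator of the $j$th link is
\begin{equation}\label{link}
\hat c_j(\Phi(z),\Phi(w))=\frac{1}{n\phi(z)\phi(w)}\sum_{i=1}^n\kappa_n\big(z-\hat Z_j^{(i)},\,w-\hat W^{(i)}\big),
\end{equation}
where a term with an infinite argument is zero. The oracle estimator $\tilde c_j$ is the same expression computed from $(Z_j^{(i)},W^{(i)})$. GKTW truncate $\hat c_j$ at an upper bound $K_0$ for $c_j$ in the course of their proof, and we do so from the start:
\[
\hat c_{1:K}(u_1,\ldots,u_K)=\int_0^1\prod_{j=1}^K[\hat c_j(u_j,v)]\dd v,
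\]
where $[x]$ is the point of $[0,K_0]$ nearest to $x$.

\subsection{Asymptotic properties}

Put $\delta_n=\sqrt{\ln n/d}+n^{-1/2}$. Let $g_l(x\mid v)=c_l(\Phi(x),v)\phi(x)$ be the conditional density of $Z_l$ given $V=v$, and let $s_l=(\partial_x\ln g_l)(Z_l\mid V)$ be its score.

\begin{assumption}\label{ass}
Conditions (a)--(d) hold for $j\le K$, and (e) holds for $K<l\le d$.
\begin{itemize}
\item[(a)] $\max_i|\hat U_j^{(i)}-U_j^{(i)}|=O_p(n^{-1/2})$.
\item[(b)] $\max_i|\hat V^{(i)}-V^{(i)}|=O_p(\delta_n)$.
\item[(c)] $\int_0^1|\tilde c_j(u_j,v)-c_j(u_j,v)|\dd v=O_p(n^{-r})$.
\item[(d)] $c_j<K_0$ on $I\times(0,1)$, and $\sup_{u\in I}\int_0^1|\partial_vc_j(u,v)|\dd v<\infty$.
\item[(e)] $E s_l^2\le J$ for a constant $J$.
\end{itemize}
\end{assumption}

\begin{remark}
GKTW state (b) on the normal scale, where it cannot hold. Our version is weaker, and is the one they arrive at in their Remark~2.1. They state (a) with the rate $o_{a.s.}(n^{-r})$ and (c) pointwise in $v$, and they have neither (e) nor the variation bound in (d). Appendix~\ref{counter} shows that the theorem fails if (a) or (c) is returned to its original form, or if (e) is dropped. Appendix~\ref{check} gives sufficient conditions for Assumption~\ref{ass}, which cover Gaussian links.
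\end{remark}

Condition (b) says that the proxy is near the factor. The next result says that, given $U_j$, their laws are also near in total variation.

\begin{proposition}\label{prop}
Under (b), (d) and (e), there is a constant $C$ such that, for large $n$, $j\le K$ and almost every $u\in I$,
\[
\sup_{A\ \mathrm{Borel}}\big|P(V^*\in A\mid U_j=u)-P(V\in A\mid U_j=u)\big|\le C\delta_n .
\]
\end{proposition}

\begin{theorem}\label{thm}
Under C1, C2 and Assumption~\ref{ass}, for each $j\le K$,
\begin{equation}\label{l1}
\int_0^1|\hat c_j(u_j,v)-c_j(u_j,v)|\dd v=O_p\big(n^{-r}+\sqrt{\ln n/d}\big),
\end{equation}
and consequently
\[
\hat c_{1:K}(u_1,\ldots,u_K)-c_{1:K}(u_1,\ldots,u_K)=O_p\big(n^{-r}+\sqrt{\ln n/d}\big).
\]
\end{theorem}

Both results are proved in Appendix~\ref{proofs}.

\section{Discussion}\label{sec3}

The proof separates the errors by size. The margins and the ranks are accurate to order $n^{-1/2}$, so they can afford a factor $1/b$. The proxy error cannot, and the coupling ensures that it never meets this factor. Working in $L^1$ then reduces the integration over the latent variable to one inequality.

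Two questions are left open:
\begin{itemize}
\item whether the truncation at $K_0$ can be removed;
\item whether the variation bound in (d) is needed. It holds automatically when each bounded section $c_j(u,\cdot)$ has at most a fixed number of turning points.
\end{itemize}

\section{Appendix}

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{thm}}\label{proofs}

Constants $C$ may change from line to line, but do not depend on $n$ or $d$. We use the classical fact that the empirical CDF of $n$ independent uniform variables is uniformly within $O_p(n^{-1/2})$ of the identity \citep{DKW56}. In particular,
\begin{equation}\label{dkw}
\max_i|\hat V^{(i)}-V^{*(i)}|=O_p(n^{-1/2}).
\end{equation}

\noindent\textbf{Proof of Proposition \ref{prop}:}
Let $z=\Phi^{-1}(u)$ and $V^u=G(S-Z_j+z)$. Conditional independence and the uniformity of $V^*$ give, respectively,
\begin{align*}
P(V^*\in A\mid U_j=u)&=E\{c_j(u,V)\one_A(V^u)\},\\
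P(V\in A\mid U_j=u)&=E\{c_j(u,V^*)\one_A(V^*)\}.
\end{align*}
The two sides therefore differ by at most
\begin{equation}\label{two}
E|c_j(u,V)-c_j(u,V^*)|+\big|E\big[c_j(u,V)\{\one_A(V^u)-\one_A(V^*)\}\big]\big| .
\end{equation}

By (b) and \eqref{dkw}, there is an $M$ such that $\max_i|V^{*(i)}-V^{(i)}|\le M\delta_n$ with probability at least $1/2$ for large $n$. The rows are i.i.d., so $P(|V^*-V|>M\delta_n)\le1/n$. Hence any given $v$ lies between $V$ and $V^*$ with probability at most $2M\delta_n+1/n$. Integrating this against $|\partial_vc_j(u,v)|\dd v$ bounds the first term of \eqref{two} by $C\delta_n$.

For the second term, let $m=d-K$ and $\bar s=m^{-1}\sum_{l>K}s_l$. Given $V$, the scores are independent with means $\int\partial_xg_l\dd x=0$, so $E\bar s^2\le J/m$. Now condition on $V,Z_1,\ldots,Z_K$. We can add $t$ to $S$ by adding $t/m$ to each of the other $m$ coordinates, whose density then becomes
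\[
q_t(x)=\prod_{l>K}g_l(x_l-t/m\mid V),\qquad\text{with}\quad\int|\partial_tq_t(x)|\dd x=E(|\bar s|\mid V).
\]
The shift thus changes the conditional probability of any event by at most $|t|E(|\bar s|\mid V)$. Taking $t=z-Z_j$ and using the Cauchy--Schwarz inequality, we bound the second term by $K_0\sqrt{(1+z^2)J/m}\le C\delta_n$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm}:}
Fix $j\le K$ and drop it from the notation, so that $u=u_j$ and $c=c_j$. We write the row index as a subscript.

\emph{Coupling.} The pair $(Z,S)$ has a density, so $(U,V^*)$ has a density $c^*$. Independently in each row, set $V_i'=V_i^*$ with probability $\min\{1,c/c^*\}(U_i,V_i^*)$. Otherwise draw $V_i'$ from the density proportional to $(c-c^*)_+(U_i,\cdot)$. The pairs $(U_i,V_i')$ are i.i.d.\ with density $\min(c,c^*)+(c-c^*)_+=c$. The oracle estimator $\check c$ computed from them thus has the same law as $\tilde c$, and satisfies (c). It remains to compare $\hat c$ with $\check c$.

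\emph{One row.} Put $W_i'=\Phi^{-1}(V_i')$ and $D_i=\min\{1,|\hat W_i-W_i'|/b\}$. We claim that
\begin{equation}\label{D}
E(D_i\mid U_i=t)\le C(\delta_n+n^{-r})\qquad\text{for almost every }t\in I.
\end{equation}
The event $V_i'\ne V_i^*$ contributes at most $C\delta_n$, by Proposition~\ref{prop}. For its complement, let $\mu(v)=\min(v,1-v)$. Concavity of $\phi\circ\Phi^{-1}$ gives $\phi\circ\Phi^{-1}\ge\sqrt{2/\pi}\,\mu$, and so
\begin{equation}\label{quant}
\min\{1,|\Phi^{-1}(y)-\Phi^{-1}(v)|\}\le3|y-v|/\mu(v).
\end{equation}
Indeed, this is the mean value theorem if $|y-v|\le\mu(v)/2$, and is trivial otherwise. Given $U_i$ and $V_i'=V_i^*=v$, the count $n\hat V_i-1$ is binomial with parameters $n-1$ and $v$. So $|\hat V_i-v|$ has conditional mean at most $\sqrt{\mu(v)/n}+1/n$. By \eqref{quant}, the conditional mean of $D_i$ is at most
\[
\frac1b\min\Big\{1,\frac{3}{\sqrt{n\mu(v)}}+\frac{3}{n\mu(v)}\Big\}\le\frac{6n^{-r}}{\sqrt{\mu(v)}}.
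\]
Given $U_i=t$, the variable $V_i'$ has density at most $K_0$, and $\mu^{-1/2}$ is integrable. This proves \eqref{D}.

\emph{Summing the rows.} Work on the event $\max_i|\hat U_i-U_i|\le Mn^{-1/2}$, whose probability is close to one for large $M$, by (a). Since $n^{-1/2}=o(b)$, for large $n$ only rows with $|U_i-u|\le Cb$ contribute to $\hat c(u,\cdot)$ or $\check c(u,\cdot)$. These rows have $U_i\in I$ and $|\hat Z_i-Z_i|/b\le CMn^{-r}$.

The function $\kappa_n$ is bounded by $Cb^{-2}$ and has Lipschitz constant at most $Cb^{-3}$. The two kernel terms of row $i$ therefore differ by at most $Cb^{-2}(Mn^{-r}+D_i)$, and only on a set of $w$ of length at most $Cb$. The substitution $v=\Phi(w)$ cancels the factor $1/\phi(w)$ in \eqref{link}, so
\[
\int_0^1|\hat c(u,v)-\check c(u,v)|\dd v\le\frac{C}{nb}\sum_{i=1}^n\one\{|U_i-u|\le Cb\}\,(Mn^{-r}+D_i).
\]
By \eqref{D}, the right side has mean $O(n^{-r}+\delta_n)$. Markov's inequality and (c) give \eqref{l1}, since $r<1/2$.

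Finally, truncation can only bring $\hat c_j$ closer to $c_j$. Replacing one factor at a time,
\begin{equation}\label{tele}
|\hat c_{1:K}-c_{1:K}|(u_1,\ldots,u_K)\le K_0^{K-1}\sum_{j=1}^K\int_0^1|\hat c_j(u_j,v)-c_j(u_j,v)|\dd v ,
\end{equation}
and the theorem follows. \hfill$\Box$

\begin{remark}
Suppose the proxy is computed in another way, for instance from pseudo-observations, and stays within $O_p(n^{-1/2})$ of $\hat V^{(i)}$ uniformly in $i$. Then \eqref{dkw} can replace the binomial estimate, and \eqref{quant} gives $D_i\le\min\{1,3Mn^{-r}/\mu(V_i')\}$ whenever $V_i'=V_i^*$, on an event of probability close to one. The rate is unchanged if $\sup_{u\in I}\int_0^1c_j(u,v)\mu(v)^{-1}\dd v<\infty$. Otherwise $n^{-r}$ gains at most a factor $\ln n$.
\end{remark}

\subsection{Sufficient conditions for Assumption \ref{ass}}\label{check}

Condition (a) holds for the empirical CDF. It also holds for its convolution with a symmetric, compactly supported density at bandwidth $h=O(n^{-1/4})$, provided $F_j'$ is Lipschitz, because the added bias is $O(h^2)$.

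Condition (b) holds if $\eta=\max_i|\psi_n(S^{(i)})-V^{(i)}|=O_p(\delta_n)$ for some increasing function $\psi_n$. Indeed, $n\hat V^{(i)}$ lies between $\#\{k:V^{(k)}<V^{(i)}-2\eta\}$ and $\#\{k:V^{(k)}\le V^{(i)}+2\eta\}$.

For (c), suppose that $\int L=1$ and $\int t^kL(t)\dd t=0$ for $1\le k<p$. Let $f$ be the density of $(Z_j,W)$, and suppose that $\int|\partial^\alpha f(x,w)|\dd w$ is bounded for $|\alpha|=p$ and $x$ near $z=\Phi^{-1}(u_j)$. By Taylor's formula with integral remainder, the absolute bias of the kernel estimator of $f(z,w)$ integrates in $w$ to $O(b^p)=O(n^{-r})$. Since $c_j<K_0$, its standard deviation is at most $Cn^{-r}\sup_{|t|\le1}\phi(w+t)^{1/2}$, which also integrates to $O(n^{-r})$.

Now take Gaussian links whose correlations $\rho_l$ lie in a compact subset of $(0,1)$. The condition on $f$ holds. The sections $c_j(u,\cdot)$ are unimodal and uniformly bounded for $u\in I$, which gives (d), and $Es_l^2=1/(1-\rho_l^2)$ gives (e). Finally, $S/\sum_l\rho_l-W$ is centered normal with variance $O(1/d)$, so (b) holds with $\psi_n(s)=\Phi(s/\sum_l\rho_l)$. Condition (b) survives any change of the first $K$ links, since this moves the $S^{(i)}$ by $O_p(\sqrt{\ln n})$, uniformly in $i$.

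\subsection{Why the original hypotheses must be changed}\label{counter}

\textbf{Condition (b) on the normal scale.}
GKTW assume that $\max_i|\hat W^{(i)}-W^{(i)}|=O_p(\delta_n)$. But the largest $\hat W^{(i)}$ in \eqref{proxy} is infinite. Dividing the ranks by $n+1$ makes it finite and non-random, whereas $\max_iW^{(i)}$ has non-degenerate Gumbel fluctuations of order $(\ln n)^{-1/2}$. The condition then still fails whenever $\ln^2n/d\to0$, and so throughout their regime $\ln^5n/d\to0$.

In the three examples below, $p=2$, $B_n=bI_2$ with $b=n^{-1/6}$, and $L$ is a smooth symmetric density.

\medskip
\noindent\textbf{Pointwise (c) is not enough, for any estimator.}
We use a randomization argument in the style of \cite{Dev83}. Let $K=2$, $u_1=u_2=1/2$ and $d=n$, so that the claimed rate is $n^{-1/3}$. Take normal margins, and a common Gaussian link for $l\ge3$. Choose smooth non-zero functions $\alpha$ and $\beta$, bounded by one and with integral zero, compactly supported in $(-1/2,1/2)$ and $(1/2,1)$ respectively, with $\alpha(0)=1$. For $n_k=2^{12k}$ and $\theta\in\{0,1\}^{\mathbb N}$, put
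\[
c_1(u,v)=c_2(u,v)=1+\sum_{k\ge1}\theta_k2^{-k}\alpha\big(n_k(u-1/2)\big)\beta(2^kv).
\]
This is a copula density that is smooth on $(0,1)^2$, so (c) holds pointwise. Conditions (b), (d), (e) and both versions of (a) hold as well, with the marginal estimators of Appendix~\ref{check}.

Flipping $\theta_k$ changes $c_{1:2}(1/2,1/2)$ by $\gamma8^{-k}=\gamma n_k^{-1/4}$, where $\gamma=\int\beta^2$. It changes each of the two links by at most $4^{-k}/n_k$ in $L^1$, and hence the law of $n_k$ rows by at most $4^{-k}$ in total variation. Fix any estimator, and let $\pi_k(\theta)$ be the probability that it errs by at least $\gamma n_k^{-1/4}/2$ at sample size $n_k$. For independent fair bits $\theta_k$ we get $E\pi_k(\theta)\ge(1-4^{-k})/2$. By the reverse Fatou lemma, $\limsup_k\pi_k(\theta)\ge1/2$ for some $\theta$. For this $\theta$, the error is not $O_p(n^{-1/3})$.

\medskip
\noindent\textbf{The rate $o(n^{-r})$ in (a) is not enough.}
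Take a common Gaussian link, $d=n$, $u_j=1/2$, and $K_0$ twice the supremum of the link on $I\times(0,1)$. Let $\varepsilon=n^{-1/4}$, and let $\tau$ be the continuous function that equals $x/(1+\varepsilon)$ on $[-2b,2b]$ and has slope one elsewhere. The CDF $\hat F_j=\Phi\circ\tau\circ\Phi^{-1}\circ F_j$ has uniform error $O(\varepsilon b)=o(n^{-1/3})$. However, $\hat c_j(1/2,\cdot)$ is exactly $1+\varepsilon$ times the estimator with true margins and bandwidth matrix $\mathrm{diag}((1+\varepsilon)b,b)$. Applying \eqref{l1} to the latter and arguing as in \eqref{tele} gives $\hat c_{1:K}=(1+\varepsilon)^Kc_{1:K}+O_p(n^{-1/3})$. The error has order $n^{-1/4}$.

\medskip
\noindent\textbf{Condition (e) cannot be dropped.}
Here the links with $l>K$ depend on $n$. Let $K=1$, $c_1\equiv1$ and $u_1=1/2$, with known margins, and let $d=2m+1$ with $m=\lfloor n^{1/7}\rfloor$. Cut $(0,1)$ into $m$ equal cells with midpoints $v_k$, and let $V^\dagger$ be the reflection of $V$ in the midpoint of its cell. Let $m$ of the remaining links approximate the copula of $(V,V)$, and let the other $m$ approximate that of $(V^\dagger,V)$. Copulas with polynomial densities are weakly dense \citep{SS04}, so we can choose smooth links for which $T=S-Z_1$ satisfies
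\[
\big|T-m\{\Phi^{-1}(V)+\Phi^{-1}(V^\dagger)\}\big|\le1/m
\]
except with probability $n^{-2}$. This inequality implies $|\Phi(T/(2m))-V|\le2/m$. Hence (b) holds with $\psi_n(s)=\Phi(s/(2m))$, and (a), (c) and (d) hold too. Also, $T$ falls in any unit interval with probability $O(1/m)$, so $G'(s)=E\phi(s-T)\le C/m$.

Fix $\eta>0$. If $V$ lies in the $k$th cell and in $[\eta,1-\eta]$, Taylor's formula gives $T=t_k+O(1/m)$, where $t_k=2m\Phi^{-1}(v_k)$. A row contributes to $\hat c_1(1/2,\cdot)$ only if $|Z_1|\le b\le1/m$, and then $V^*=G(t_k)+O(m^{-2})$. By \eqref{dkw} and (b), with probability tending to one, $\hat c_1(1/2,\cdot)$ vanishes outside $m$ intervals of length $O(b)$ and two end intervals of length $2\eta$. Since $mb\to0$ and $\eta$ is arbitrary, $\hat c_{1:1}(1/2)\to0$ in probability, although $c_{1:1}\equiv1$.

\end{document}
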